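\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of the $\sin\Theta$ Theorem for LSQR\\
on Severely Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularizing effects of LSQR depend on the distance between its
$k$-dimensional Krylov subspace and the span of the first $k$ right singular
vectors. Huang and Jia bounded this distance for severely ill-posed problems
whose singular values are simple and whose right-hand side has nonzero
components along the first $k$ left singular vectors. Their proof and its later
refinements invert a Vandermonde matrix by Lagrange polynomials and expand the
resulting products asymptotically. In this paper, we replace that analysis by a
short induction on Neville's recurrence. It gives an explicit bound for every
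decay rate, with a constant that is bounded independently of $k$ and of the
size of the problem, and this bound implies the theorem of Huang and Jia. As in
the original proof, exponential decay is understood as a condition on the ratios
of the singular values. An example shows that an upper bound on the singular
values alone would not be enough.
\end{abstract}

\section{Introduction}

Consider the discrete ill-posed problem
\begin{equation}\label{prob}
 \min_{x\in\mathbb{R}^n}\|Ax-b\|,\qquad A\in\mathbb{R}^{m\times n},\
 b\in\mathbb{R}^m,\ m\ge n,
\end{equation}
in which $b$ contains noise and $\|\cdot\|$ is the 2-norm. We write the singular
value decomposition (SVD) of $A$ as
\begin{equation}\label{svd}
 A=\sum_{j=1}^n\sigma_ju_jv_j^T,\qquad \sigma_1>\sigma_2>\cdots>\sigma_n>0,
\end{equation}
so the singular values are simple throughout. Since the small $\sigma_j$ amplify
the noise, \eqref{prob} has to be regularized. The truncated SVD method does so
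by restricting $x$ to $\mathcal{V}_k=span\{v_1,\ldots,v_k\}$. For large
problems one uses LSQR \cite{paige}, or the equivalent CGLS, which restricts $x$
to the Krylov subspace $\mathcal{V}_k^s=\mathcal{K}_k(A^TA,A^Tb)$; see
\cite{hansen}. To compare the two methods, one needs to know how close
$\mathcal{V}_k^s$ is to $\mathcal{V}_k$.

Huang and Jia \cite[Theorem 2.1]{hj} answered this question for severely
ill-posed problems, that is, for $\sigma_j=\mathcal{O}(e^{-\alpha j})$ with
$\alpha>0$. For $k=1,\ldots,n-1$, they expressed the distance as
$\|\Delta_k\|/\sqrt{1+\|\Delta_k\|^2}$, where $\Delta_k$ is the matrix
\eqref{delta} below, and obtained
\begin{equation}\label{hjbound}
 \|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,c_k\sqrt{k(n-k)}\,
 \bigl(1+\mathcal{O}(e^{-2\alpha})\bigr),\qquad
 c_k=\frac{\max_{j>k}|u_j^Tb|}{\min_{i\le k}|u_i^Tb|}.
\end{equation}
The definition of $\Delta_k$ requires $u_i^Tb\ne0$ for $i\le k$.

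Before going on, we fix the meaning of the decay hypothesis. The proof in
\cite{hj} applies it to ratios: it replaces $\sigma_j^2/\sigma_i^2$ by
$\mathcal{O}(e^{-2(j-i)\alpha})$ for $j>i$, and
$1/(1-\mathcal{O}(e^{-2\alpha}))$ by $1+\mathcal{O}(e^{-2\alpha})$. For
consecutive singular values, these two steps require constants $\kappa>0$ and
$\theta<1$ such that
\begin{equation}\label{severe}
 \frac{\sigma_{j+1}}{\sigma_j}\le\min\{\kappa e^{-\alpha},\,\theta\},
 \qquad j=1,\ldots,n-1,
\end{equation}
and this is all that we use. The model $\sigma_j=\zeta e^{-\alpha j}$ satisfies
\eqref{severe} for every $\alpha>0$. More generally, if
$\zeta_1e^{-\alpha j}\le\sigma_j\le\zeta_2e^{-\alpha j}$, then \eqref{severe}
holds with $\kappa=\zeta_2/\zeta_1$ and with $\theta$ the largest of the ratios;
for $\alpha\ge\ln(2\kappa)$ one can take $\theta=1/2$. Under the one-sided
condition $\sigma_j\le e^{-\alpha j}$ alone, \eqref{hjbound} is false, as
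Example 2 will show.

The theorem has been refined since it appeared. Jia \cite{jia1} removed the
factor $\sqrt{k(n-k)}$ from the bound for $\|\Delta_k\|$ by majorizing the
entries of $\Delta_k$ by those of a rank one matrix. He then applied the result
to low rank approximations and Ritz values \cite{jia2}, and extended it to
multiple singular values \cite{jia3}. These works keep the approach of
\cite{hj}, which rests on estimates for the individual Lagrange polynomials with
the nodes $\sigma_1^2,\ldots,\sigma_k^2$. In a study of single vector Krylov
methods, Meyer, Musco and Musco \cite{mmm}, following Saad \cite{saad}, bound a
polynomial at the small singular values in terms of its values at the $k$
largest ones. We use the same reduction, but they too carry it out by the
Lagrange formula.

In this paper, we prove the theorem without estimating any Lagrange polynomial.
The interpolant at $k$ nodes is a combination of two interpolants at $k-1$
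nodes. Below the nodes, the absolute values of the two weights add up to little
more than one, because the extreme nodes are far apart. The triangle inequality
then does the rest. The recurrence is Neville's \cite[Section 2.1.2]{sb}, and
the resulting inequality is, at the origin, the classical stability bound for
polynomial Richardson extrapolation \cite{bs,sidi}. We claim neither of them as
new, and we prove both in full. Our contribution is the observation that they
replace the whole asymptotic analysis of $\Delta_k$ and yield an explicit
constant.

The rest of the paper has three sections. Section~\ref{main} contains the
theorem, its proof and a consequence for Lanczos bidiagonalization.
Section~\ref{examples} examines the constant and the hypothesis on two examples,
and Section~\ref{concl} concludes.

We write $\mathcal{K}_k(M,w)=span\{w,Mw,\ldots,M^{k-1}w\}$,
$V_k=(v_1,\ldots,v_k)$ and $V_k^\perp=(v_{k+1},\ldots,v_n)$, and
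$\|\cdot\|_F$ is the Frobenius norm. Arithmetic is exact, and an empty product
equals one.

\section{The Krylov subspace of LSQR}\label{main}

At iteration $k$, LSQR minimizes $\|Ax-b\|$ over $\mathcal{V}_k^s$. When this
subspace has dimension $k$, its distance to $\mathcal{V}_k$ is the sine of the
largest canonical angle,
\[
 \|\sin\Theta(\mathcal{V}_k,\mathcal{V}_k^s)\|
 =\max_{0\ne z\in\mathcal{V}_k^s}\frac{\|(V_k^\perp)^Tz\|}{\|z\|}.
\]
Put $\lambda_j=\sigma_j^2$ and $d_j=\sigma_ju_j^Tb$. Let
$D_1={\rm diag}(d_1,\ldots,d_k)$ and $D_2={\rm diag}(d_{k+1},\ldots,d_n)$, and
let $T_{k1}$ and $T_{k2}$ have the rows $(1,\lambda_j,\ldots,\lambda_j^{k-1})$
for $j\le k$ and for $j>k$, respectively. The matrix introduced in \cite{hj} is
\begin{equation}\label{delta}
 \Delta_k=D_2T_{k2}T_{k1}^{-1}D_1^{-1}.
\end{equation}

\begin{theorem}\label{thm}
Let $A$ have the SVD \eqref{svd}, let $1\le k\le n-1$, and assume that
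$u_i^Tb\ne0$ for $i\le k$. Let $\omega<1$ be any number such that
$\sigma_{j+1}^2\le\omega\sigma_j^2$ for $j=1,\ldots,n-1$. Then
\begin{equation}\label{sin}
 \|\sin\Theta(\mathcal{V}_k,\mathcal{V}_k^s)\|
 =\frac{\|\Delta_k\|}{\sqrt{1+\|\Delta_k\|^2}}
\end{equation}
and
\begin{equation}\label{bound}
 \|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,c_k\,
 \frac{C_k}{\sqrt{1-\omega}},\qquad
 C_k=\prod_{s=1}^{k-1}\frac{1+\omega^s}{1-\omega^s}.
\end{equation}
If \eqref{severe} holds and $\omega=\min\{\kappa e^{-\alpha},\theta\}^2$, then
$C_k/\sqrt{1-\omega}=1+\mathcal{O}(e^{-2\alpha})$, where the implied constant
depends only on $\kappa$ and $\theta$. In particular, \eqref{hjbound} holds,
even without the factor $\sqrt{k(n-k)}$.
\end{theorem}

\begin{proof}
The elements of $\mathcal{V}_k^s$ are the vectors
$f(A^TA)A^Tb=\sum_jd_jf(\lambda_j)v_j$, where $f$ is a polynomial of degree less
than $k$. For each $y\in\mathbb{R}^k$, exactly one such $f$ satisfies
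$d_if(\lambda_i)=y_i$ for $i\le k$. Its coefficient vector is
$T_{k1}^{-1}D_1^{-1}y$, so that
\begin{equation}\label{action}
 \Delta_ky=\bigl(d_jf(\lambda_j)\bigr)_{j>k},\qquad
 \mathcal{V}_k^s=\{V_ky+V_k^\perp\Delta_ky:\ y\in\mathbb{R}^k\}.
\end{equation}
The distance is therefore the maximum of
$\|\Delta_ky\|/\sqrt{1+\|\Delta_ky\|^2}$ over $\|y\|=1$, which is \eqref{sin}.

Next we show by induction on $r$ that, for positive nodes $t_1,\ldots,t_r$ with
$t_{i+1}\le\omega t_i$ and every polynomial $f$ of degree less than $r$,
\begin{equation}\label{key}
 |f(t)|\le C_r\max_{i\le r}|f(t_i)|,\qquad 0\le t\le t_r.
\end{equation}
For $r=1$, $f$ is constant. For $r>1$, let $g$ and $h$ be the polynomials of
degree less than $r-1$ that agree with $f$ at $t_1,\ldots,t_{r-1}$ and at
$t_2,\ldots,t_r$, respectively. Then
\begin{equation}\label{neville}
 f(t)=\frac{(t_1-t)\,h(t)-(t_r-t)\,g(t)}{t_1-t_r},
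\end{equation}
because both sides have degree less than $r$ and agree at all $r$ nodes. For
$0\le t\le t_r$, the induction hypothesis applies to both $g$ and $h$, and gives
\[
 |f(t)|\le\frac{t_1+t_r}{t_1-t_r}\,C_{r-1}\max_{i\le r}|f(t_i)|.
\]
Since $t_r\le\omega^{r-1}t_1$, the fraction is at most
$(1+\omega^{r-1})/(1-\omega^{r-1})=C_r/C_{r-1}$. This proves \eqref{key}.

Now take $t_i=\lambda_i$ and $r=k$. By \eqref{action} and \eqref{key}, for
$j>k$ we have
\begin{equation}\label{row}
 |(\Delta_ky)_{j-k}|\le C_k|d_j|\max_{i\le k}\frac{|y_i|}{|d_i|}
 \le\frac{\sigma_j}{\sigma_k}\,c_kC_k\|y\|.
\end{equation}
As $y$ is arbitrary, row $j-k$ of $\Delta_k$ has norm at most
$\sigma_jc_kC_k/\sigma_k$. Adding the squares and using
$\sum_{j>k}\sigma_j^2\le\sigma_{k+1}^2/(1-\omega)$, we obtain \eqref{bound}.

Finally, $(1+\omega^s)/(1-\omega^s)\le1+2\omega^s/(1-\omega)$ and $1+t\le e^t$
give
\begin{equation}\label{const}
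 1\le\frac{C_k}{\sqrt{1-\omega}}\le F(\omega):=
 \frac{1}{\sqrt{1-\omega}}\exp\frac{2\omega}{(1-\omega)^2}.
\end{equation}
The function $F$ is smooth on $[0,\theta^2]$ and $F(0)=1$, so
$F(\omega)\le1+K\omega$ there, with $K$ depending only on $\theta$. The last
assertions follow from $\omega\le\kappa^2e^{-2\alpha}$ and $k(n-k)\ge1$.
\end{proof}

\noindent{\bf Remark 2.1}\ \ \ The proof in \cite{hj} identifies the columns of
$T_{k1}^{-1}$ with Lagrange polynomials, reduces to their values at zero, and
selects the largest of these values. It then splits that value into three
products, which it expands and recombines. The induction for \eqref{key}
replaces all these steps. Since it controls a whole row of $\Delta_k$ at once,
the rank one majorant of \cite{jia1} is not needed either. The maximum in
\eqref{sin} also makes an orthonormal basis of $\mathcal{V}_k^s$ unnecessary.

\medskip
\noindent{\bf Remark 2.2}\ \ \ If $y$ is the last canonical basis vector of
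$\mathbb{R}^k$, the polynomial in \eqref{action} is a multiple of
$\prod_{i<k}(\lambda_i-t)$. Hence
$|f(\lambda_{k+1})|\ge|f(\lambda_k)|=1/|d_k|$ and
\[
 \|\Delta_k\|_F\ge\|\Delta_k\|\ge
 \frac{\sigma_{k+1}}{\sigma_k}\,\frac{|u_{k+1}^Tb|}{|u_k^Tb|}.
\]
When the $|u_j^Tb|$ are nonincreasing, the last quotient is $c_k$. In that case
\eqref{bound} is sharp to within the factor $F(\omega)$.

\medskip
The first inequality in \eqref{row} has a further use. Lanczos
bidiagonalization computes an orthonormal basis $Q_k$ of $\mathcal{V}_k^s$, and
LSQR in effect replaces $A$ by the rank $k$ matrix $AQ_kQ_k^T$. The error of
this approximation, $\gamma_k=\|A-AQ_kQ_k^T\|$, is studied in \cite{hj,jia2}.

\begin{theorem}\label{thmgamma}
With $k$, $b$ and $\omega$ as in Theorem~\ref{thm},
\[
 \sigma_{k+1}\le\gamma_k\le
 \sigma_{k+1}\sqrt{1+\frac{c_k^2C_k^2}{1-\omega}}.
\]
\end{theorem}

\begin{proof}
The lower bound holds for every approximation of rank $k$. Let
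$\Sigma_k={\rm diag}(\sigma_1,\ldots,\sigma_k)$. Replacing $y$ by $\Sigma_ky$
in the first inequality of \eqref{row} shows that row $j-k$ of
$\Delta_k\Sigma_k$ has norm at most $\sigma_jc_kC_k$. Thus
$\|\Delta_k\Sigma_k\|_F\le\sigma_{k+1}c_kC_k/\sqrt{1-\omega}$.

The number $\gamma_k$ is the maximum of $\|Az\|$ over the unit vectors $z$
orthogonal to $\mathcal{V}_k^s$. By \eqref{action}, such a vector has the form
$z=V_k^\perp w-V_k\Delta_k^Tw$ with $\|w\|\le1$. Therefore
\[
 \|Az\|^2=\|AV_k^\perp w\|^2+\|\Sigma_k\Delta_k^Tw\|^2
 \le\sigma_{k+1}^2+\|\Delta_k\Sigma_k\|_F^2.\qedhere
\]
\end{proof}

A bound of this form is due to Jia \cite[Theorem 3.2]{jia2}. His derivation uses
a model for the coefficients $|u_i^Tb|$, and his bound has an additional factor
that grows with $k$ once the noise dominates them. Theorem~\ref{thmgamma} needs
neither.

\section{Examples}\label{examples}

In this section, we show by exact calculation that the constant in \eqref{key}
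is best possible and that a hypothesis on the ratios is needed.

\medskip
\noindent{\bf Example 1}\ \ \ Let $t_{i+1}=\omega t_i$ and
$f(t_i)=(-1)^{r-i}$ for $i\le r$. Then $f(0)=C_r$. Indeed, this is clear for
$r=1$. For $r>1$, induction gives $h(0)=C_{r-1}$ and $g(0)=-C_{r-1}$, and we
substitute these values in \eqref{neville}. So $C_r$ cannot be decreased in
\eqref{key}. For fast decay it is close to one: if $\sigma_j=\zeta e^{-2j}$, then
$\omega=e^{-4}$, and the factor $C_k/\sqrt{1-\omega}$ in \eqref{bound} is less
than $1.05$ for all $k$ and $n$ by \eqref{const}.

\medskip
\noindent{\bf Example 2}\ \ \ Take $m=n=3$, $k=2$, $b=(1,1,1)^T$ and
\[
 A={\rm diag}\bigl(\sqrt{1+\epsilon}\,e^{-2\alpha},\ e^{-2\alpha},\
 e^{-3\alpha}\bigr),\qquad 0<\epsilon\le e^{2\alpha}-1.
\]
The singular values are simple and satisfy $\sigma_j\le e^{-\alpha j}$, and
$c_2=1$. By \eqref{action}, the second entry of $\Delta_2$ has absolute value
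\[
 \frac{\sigma_3}{\sigma_2}\,\frac{\lambda_1-\lambda_3}{\lambda_1-\lambda_2}
 =\frac{\sigma_3}{\sigma_2}\Bigl(1+\frac{1-e^{-2\alpha}}{\epsilon}\Bigr).
\]
According to \eqref{hjbound}, the term in parentheses should be at most
$\sqrt2\,(1+\mathcal{O}(e^{-2\alpha}))$. For fixed $\alpha$ it is unbounded as
$\epsilon\to0$, although the ratios are at most $\kappa e^{-\alpha}$ with
$\kappa=e^{\alpha}$. For $\epsilon=1$ it tends to $2$ as $\alpha\to\infty$,
although the ratios are at most $\theta=1/\sqrt2$. Hence neither of the two
conditions in \eqref{severe} can be omitted, even if
$\sigma_j\le e^{-\alpha j}$ is assumed.

\section{Conclusions}\label{concl}

We have proved the $\sin\Theta$ theorem of Huang and Jia by one induction on
Neville's recurrence, for simple singular values that decay as in
\eqref{severe} and for $u_i^Tb\ne0$, $i\le k$. The proof gives an explicit
constant, and the same inequality bounds the error of the rank $k$ approximation
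used by LSQR. Since CGLS works on the same subspaces, the results hold for it
too.

For moderately and mildly ill-posed problems, \eqref{bound} remains true, but
$\omega$ is close to one and the bound is weak. Our results also concern only
subspaces and low rank approximations. They do not decide whether the best LSQR
iterate is as accurate as the best truncated SVD solution.

\end{document}
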